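\documentclass[11pt,a4paper]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\Oh}{\mathcal O}

\begin{document}

\title{A sharp accuracy threshold for inexact directions\\ in Interior Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When the linear solver inside an interior point method (IPM) is stopped because the largest relative steps $|\Delta x_j/x_j|$ and $|\Delta s_j/s_j|$ have settled, the hope is that the direction has a small relative error $\varepsilon$ in the corresponding scaled maximum norm. In this paper, the effect of such an error on the outer iterations is determined. For $n$ variables, final accuracy $\tau$ and $\varepsilon$ bounded away from one, the worst-case number of path-following iterations is $\Theta\big((\sqrt n+\varepsilon^2n)\log(1/\tau)\big)$, so that the usual bound survives precisely up to $\varepsilon\sim n^{-1/4}$. If the error is measured in the $p$-norm, the second term becomes $\varepsilon^2n^{1-2/p}$, so that a fixed tolerance preserves the usual bound if and only if $p\le4$. The upper bound holds for convex quadratic programs, with no test on the residual and no correction of the infeasibility. The lower bound holds on a linear program with eight equations, for every rule that keeps the iterates in a symmetric neighbourhood with the centering parameter in a fixed positive interval. Above the threshold, the errors can prevent any such method that enforces the usual Armijo condition from converging at all.
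\end{abstract}

\noindent\textbf{Keywords}: Quadratic Programming, Interior Point Methods, Inexact Newton direction, Stopping criterion, Lower bound.

\section{Introduction}

Interior Point Methods (IPMs) for very large problems compute their Newton directions with an iterative solver, and much of their efficiency depends on stopping this solver early. Zanetti and Gondzio \cite{zg} proposed to base the decision on quantities that matter to the outer method. Besides the infeasibilities, they monitor
\[M_x=\max_j|\Delta x_j/x_j|,\qquad M_s=\max_j|\Delta s_j/s_j|,\]
and they stop when the relative variation of these indicators falls below a tolerance such as $10^{-2}$ or $10^{-3}$. This tolerance stays fixed while the barrier parameter goes to zero. The savings they report are large; polynomial complexity, and the least accuracy with which an IPM can converge, are left open.

A stagnation test may of course be triggered by accident. This paper asks what happens when it is not. \emph{Suppose that every direction really has reached its limit, up to a relative error $\varepsilon$, in the norm that defines $M_x$ and $M_s$. How many outer iterations are then needed, and is this the right norm to monitor?}

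The existing analyses of inexact IPMs make other assumptions. In one group \cite{aljeiroudi,gondzio,monteiro,schork}, the feasibility equations are satisfied exactly and the error is confined to the complementarity equation, usually by means of a special preconditioner. A constant relative residual is then harmless, both in the Euclidean norm for short steps and in the maximum norm for long steps \cite{gondzio}. Robust IPMs \cite{cls,leevempala} admit componentwise errors in the data of the Newton system, but they also preserve feasibility. In a second group \cite{dexter,mizuno}, the error is allowed to create infeasibility, and the tolerances depend on the data or on the accuracy to be reached. Closest to the present setting, a relative error in the Euclidean local norm is admitted in the short-step barrier method of \cite{dgt}. Passing from the maximum norm to the Euclidean norm costs a factor $\sqrt n$, so that a result of this type covers only $\varepsilon=\Oh(n^{-1/2})$. All of these are sufficient conditions. Lower bounds on the number of iterations are known for exact directions (e.g.\ \cite{abgj,dnt,powell,toddye}), but none seems to be known that grows with the error of the linear solver.

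The answer obtained here, for an error measured in the scaled $p$-norm with $2\le p\le\infty$, is
\[\Theta\Big(\big(\sqrt n+\varepsilon^2n^{1-2/p}\big)\log\frac1\tau\Big)\]
iterations for a relative accuracy $\tau$. The precise statements are Theorems~\ref{thm_upper} and~\ref{thm_lower}, and they have three consequences.
\begin{itemize}
\item In the maximum norm, every fixed $\varepsilon<1$ is enough for polynomial complexity, and the bound $\Oh(\sqrt n\log(1/\tau))$ is retained if and only if $\varepsilon=\Oh(n^{-1/4})$.
\item The 4-norm is the last $p$-norm in which a fixed tolerance retains that bound.
\item A long-step method that enforces the Armijo condition may never converge, however small the fixed tolerance in the maximum norm, once $n$ is large.
\end{itemize}

The upper bound has a short proof. It uses the fact that the second-order term of a Newton step is controlled by a 4-norm, which was exploited by M\k{a}dry \cite{madry} for flow problems. Most of the work is in the lower bound. Its $\sqrt n$ term relies on two known devices, the discretization of a curved boundary \cite{powell} and the repetition of constraints \cite{dnt}. The term in $\varepsilon$ comes from a new mechanism: small errors in many components generate a large Newton step in a single component, and this in turn makes larger errors acceptable.

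Section~\ref{sec_ipm} describes the class of methods considered and Section~\ref{sec_acc} the notion of accuracy. The upper bound is proved in Section~\ref{sec_upper} and the lower bound in Section~\ref{sec_lower}.

\paragraph{Notation}
The vector of ones is $e$, and $X=\text{diag}(x)$, $S=\text{diag}(s)$. Products, quotients and logarithms of vectors are taken componentwise. The $p$-norm is $\|\cdot\|_p$ and the complementarity products are $w_j=x_js_j$. The iteration index $k$ is omitted where possible, and a prime marks the value of a quantity at the next iterate.

\section{Interior Point Method}
\label{sec_ipm}
The problems considered are
\[\min_x\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\ Ax=b,\ x\ge0,\]
\[\max_{x,y,s}\ b^Ty-\tfrac12x^TQx\quad\text{s.t.}\ A^Ty+s-Qx=c,\ s\ge0,\]
where $A\in\mathbb R^{m\times n}$ has full row rank, $Q$ is positive semidefinite and both problems are strictly feasible. For each $\nu>0$ there is a unique feasible point $(x(\nu),y(\nu),s(\nu))$ with all products equal to $\nu$, and these points form the central path \cite{wright}.

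At a point with $(x,s)>0$, not necessarily feasible, let $\mu=x^Ts/n$. The exact Newton direction $\Delta^*$ for the target $\nu=\sigma\mu$ solves
\begin{equation}\label{newton}
\begin{bmatrix}A&0&0\\-Q&A^T&I\\S&0&X\end{bmatrix}
\begin{bmatrix}\Delta x^*\\\Delta y^*\\\Delta s^*\end{bmatrix}=
\begin{bmatrix}b-Ax\\c+Qx-A^Ty-s\\\nu e-XSe\end{bmatrix}.
\end{equation}
Notice that $\Delta x^*$ and $\Delta s^*$ do not depend on $y$.

Given $\gamma\in(0,1)$, a \emph{$\gamma$-method} is any algorithm of the following form. At each iteration it chooses $\sigma\in[\gamma,1/\gamma]$ and receives an approximation $\Delta$ of $\Delta^*$ from the linear solver. It then moves along $\Delta$ with a stepsize $\alpha\in[0,1]$ such that the new point lies in the symmetric neighbourhood
\begin{equation}\label{nbhd}
(x,s)>0,\qquad\gamma\mu\le x_js_j\le\mu/\gamma\quad\forall j.
\end{equation}
The choices may depend in any way on the data, on the history and, in the case of $\alpha$, on the direction received. Long-step methods usually also enforce the Armijo condition
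\begin{equation}\label{armijo}
\mu'\le(1-0.01\alpha)\mu.
\end{equation}
The rules for $\sigma$ and $\alpha$ in Algorithm IPM-I of \cite{zg} are of this kind.

\section{Accuracy of the inner iterations}
\label{sec_acc}
For $2\le p\le\infty$, the size of a direction at the current point is measured by
\[\M_p(\Delta)=\big\|(X^{-1}\Delta x,\,S^{-1}\Delta s)\big\|_p,\]
so that $\M_\infty(\Delta)=\max(M_x,M_s)$. A direction is called \emph{$(\varepsilon,p)$-accurate} if
\begin{equation}\label{accurate}
\M_p(\Delta-\Delta^*)\le\varepsilon\,\M_p(\Delta^*).
\end{equation}
Only $\varepsilon<1$ is of interest, since otherwise $\Delta=0$ qualifies. For $p=\infty$, condition \eqref{accurate} implies that $M_x$ and $M_s$ are within $\varepsilon\M_\infty(\Delta^*)$ of their exact values. The condition is invariant under scaling of the rows and of the variables. It does not require any block of \eqref{newton} to hold, and the iterates in general become infeasible.

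\begin{remark}
A stagnation test implies \eqref{accurate} when the solver is making progress. Let $\Delta^i$ be the inner iterates and suppose that $\M_p(\Delta^i-\Delta^*)\le0.8\,\M_p(\Delta^{i-5}-\Delta^*)$. By the triangle inequality, $\M_p(\Delta^i-\Delta^*)\le4\,\M_p(\Delta^i-\Delta^{i-5})$. The test $\M_p(\Delta^i-\Delta^{i-5})\le0.05\,\M_p(\Delta^i)$ then gives \eqref{accurate} with $\varepsilon=1/4$. The algorithms IPCG and IPMINRES of \cite{zg} form $\Delta x$ and $\Delta s$ during the inner iterations, so this test needs only vector operations, for any $p$.
\end{remark}

\section{Complexity analysis}
\label{sec_upper}
Algorithm~\ref{alg} takes full steps and reduces the target at a rate adapted to $\varepsilon$. Its parameters are
\[\omega=1-\varepsilon,\qquad\Gamma=\max\big(1,(2n)^{1/4-1/p}\big),\qquad a_0=\frac{\omega^2}{25+100\,\varepsilon^2\Gamma^2},\qquad\theta=\frac{a_0}{5\sqrt n}.\]

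\renewcommand{\thealgorithm}{IPM-R}
\begin{algorithm}[h]
\footnotesize
\caption{Interior Point Method with relatively accurate directions}
\label{alg}
\textbf{Input:} $\varepsilon\in[0,1)$, $p\in[2,\infty]$, $\tau\in(0,1/2]$, a central point with parameter $\mu^0$
\begin{algorithmic}[1]
\State $\nu=\mu^0$
\For{$\lceil\theta^{-1}\log(1/\tau)\rceil$ iterations}
\State Take a full step along an $(\varepsilon,p)$-accurate direction for the target $\nu$
\State $\nu=\exp(-\theta)\,\nu$
\EndFor
\For{$\lceil20\,\omega^{-1}\log(1/\tau)\rceil$ iterations}
\State Take a full step along an $(\varepsilon,p)$-accurate direction for the target $\nu$
\EndFor
\end{algorithmic}
\end{algorithm}

Since the iterates are infeasible, their products do not determine how far they are from the central path. The analysis follows instead the \emph{deviation}
\[d=(d^x,d^s)=\big(x/x(\nu)-e,\ s/s(\nu)-e\big).\]

\begin{lemma}\label{lem_newton}
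If $\|d\|_\infty\le1/5$, then the deviation $d_N$ of $(x+\Delta x^*,s+\Delta s^*)$ satisfies $\|d_N\|_2\le\|d\|_4^2$.
\end{lemma}
\begin{proof}
After division by $\nu$, the third block of \eqref{newton} reads
\[(e+d^s)\,d_N^x+(e+d^x)\,d_N^s=d^xd^s.\]
The exact Newton point and the central point both satisfy the linear constraints and $Q$ is positive semidefinite, so $(d_N^x)^Td_N^s\ge0$. Therefore
\[\|d_N\|_2\le\|d_N^x+d_N^s\|_2\le\|d^xd^s\|_2+\sqrt2\,\|d\|_\infty\|d_N\|_2\le\frac{\|d\|_4^2}{\sqrt2}+\frac{\sqrt2}5\|d_N\|_2,\]
and the claim follows from $\sqrt2-2/5\ge1$.
\end{proof}

The deviation has two sources: the motion of the path, which is small in the Euclidean norm, and the error of the solver, which is small in the $p$-norm. They are kept apart by the sets
\[\mathcal B(a)=\big\{d_1+d_2:\ \|d_1\|_2\le a,\ \|d_2\|_p\le\bar a\big\},\qquad\bar a=5\varepsilon a/\omega.\]
For $a\le a_0$, every $d\in\mathcal B(a)$ satisfies
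\begin{equation}\label{dinf}
\|d\|_\infty\le\|d\|_p\le a+\bar a\le5a/\omega\le\omega/5.
\end{equation}

\begin{lemma}\label{lem_inexact}
Let $d\in\mathcal B(a)$ with $a\le a_0$. After a full step along an $(\varepsilon,p)$-accurate direction, the deviation from the same central point is $d_N+d_E$, where $\|d_N\|_2\le a/2$ and $\|d_E\|_p\le(1-\omega/20)\,\bar a$.
\end{lemma}
\begin{proof}
By H\"older's inequality $\|d\|_4\le a+\Gamma\bar a$, and Lemma~\ref{lem_newton} gives
\[\|d_N\|_2\le2a^2+2\Gamma^2\bar a^2\le a^2\,\frac{2+50\,\varepsilon^2\Gamma^2}{\omega^2}\le\frac a2.\]
Next, $\M_p(\Delta^*)=\|(d_N-d)/(e+d)\|_p$ and $\M_p(\Delta-\Delta^*)=\|d_E/(e+d)\|_p$. Using \eqref{accurate} and \eqref{dinf},
\[\|d_E\|_p\le\varepsilon\,\frac{1+\omega/5}{1-\omega/5}\,\|d_N-d\|_p\le\varepsilon\Big(1+\frac\omega2\Big)\Big(\bar a+\frac32a\Big)\le\Big(1-\frac\omega2\Big)\bar a+\frac94\varepsilon a=\Big(1-\frac\omega{20}\Big)\bar a.\qedhere\]
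\end{proof}

\begin{theorem}\label{thm_upper}
Algorithm~\ref{alg} is a $\gamma$-method with $\gamma=4/9$. It performs
\[\Oh\Big(\frac{\sqrt n+\varepsilon^2n^{1-2/p}}{(1-\varepsilon)^2}\,\log\frac1\tau\Big)\]
iterations and ends with $\nu\le\tau\mu^0$, $|x-x(\nu)|\le\tau x(\nu)$ and $|s-s(\nu)|\le\tau s(\nu)$ componentwise.
\end{theorem}
\begin{proof}
The derivatives of $\log x(\nu)$ and $\log s(\nu)$ with respect to $\log\nu$ have sum $e$ and a non-negative inner product, so together they have Euclidean norm at most $\sqrt n$. If $\nu'=\exp(-\theta)\nu$ and $e+r=(x(\nu),s(\nu))/(x(\nu'),s(\nu'))$, it follows that $\|\log(e+r)\|_2\le a_0/5$ and $\|r\|_2\le2a_0/5$.

Suppose that $d\in\mathcal B(a_0)$ at an iteration of the first loop, as is the case initially. After the step and the change of target, the deviation is
\[\big[d_N+r\,(e+d_N+d_E)\big]+d_E.\]
By Lemma~\ref{lem_inexact} and \eqref{dinf}, the bracket has Euclidean norm at most $a_0/2+(6/5)(2a_0/5)\le a_0$. The deviation thus remains in $\mathcal B(a_0)$. In the second loop, each step maps $\mathcal B(a)$ into $\mathcal B((1-\omega/20)a)$, which gives the final accuracy. By \eqref{dinf}, the iterates are positive and their products lie between $(4/5)^2\nu$ and $(6/5)^2\nu$, which gives $\gamma=4/9$. The number of iterations follows from the definition of $\theta$.
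\end{proof}

\begin{remark}
The starting point only needs a deviation in $\mathcal B(a_0)$; for a linear program (LP), a central point is supplied by the self-dual embedding \cite{ytm}. If an LP is solved through the normal equations, the dual iterates stay feasible. For an optimal pair $(x^{\rm opt},y^{\rm opt})$, the final point then satisfies $b^T(y^{\rm opt}-y)=s^Tx^{\rm opt}\le2\,s(\nu)^Tx^{\rm opt}\le2\tau n\mu^0$. This weaker measure of accuracy is the one used in the lower bound.
\end{remark}

\section{Lower bound}
\label{sec_lower}
This section shows that no $\gamma$-method improves on Theorem~\ref{thm_upper}. The errors used have the form produced by the normal equations: only $\Delta y$ is perturbed, and $\Delta s$ and $\Delta x$ are recovered from the second and third blocks of \eqref{newton}.

\begin{theorem}\label{thm_lower}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. For $n\ge C$ and $\exp(-\sqrt n)\le\tau\le n^{-2}$, there is an LP with $8$ equations and $n$ variables, with a central starting point, such that for all $\varepsilon\in[0,1)$ and $p\in[2,\infty]$ some solver, which returns $(\varepsilon,p)$-accurate directions satisfying the last two blocks of \eqref{newton}, has these effects.
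\begin{enumerate}
\item[(a)] Every $\gamma$-method needs at least $C^{-1}\big(\sqrt n+\varepsilon^2n^{1-2/p}\big)\log(1/\tau)$ iterations to reach
\begin{equation}\label{goal}
b^T(y^{\rm opt}-y)\le\tau n\mu^0.
\end{equation}
\item[(b)] If $\varepsilon\ge Cn^{1/p-1/4}$, a $\gamma$-method that enforces \eqref{armijo} never reaches \eqref{goal}.
\end{enumerate}
\end{theorem}

Throughout the section $n$ is large. The constants implied by $\Oh$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\gamma$, as do $C_1$, $C_2$ and the small positive constants denoted by $\kappa$.

\subsection{The problem}
Let
\[N=\lfloor n/10\rfloor,\qquad J=\big\lfloor\tfrac15\sqrt N\log(1/\tau)\big\rfloor,\qquad q_i=\exp(-i/\sqrt N),\qquad\beta=q_J^2/N^2,\]
so that $\tau^{1/5}\le q_J\le2\tau^{1/5}$. The LP is described in dual form; the left-hand sides of its constraints are the slacks $s_j$. It consists of independent blocks, whose objectives are added and maximized.
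\begin{itemize}
\item The \emph{parabola} has variables $y_1,y_2$, objective $-y_2$ and constraints
\[y_1\ge0\quad(N\text{ copies}),\qquad y_2-2q_iy_1+q_i^2\ge0\quad(i=0,\dots,J).\]
\item Each of two identical \emph{cylinders} has variables $h_1,h_2,z$, objective $-2\beta N(h_1+h_2)$ and constraints
\[1\pm z\ge0,\qquad L_1\pm h_1\ge0\quad(N\text{ copies}),\qquad L_2\pm h_2\ge0\quad(N\text{ copies}),\]
where $L_1=1+z/\sqrt N$ and $L_2=1-z/\sqrt N$. The three groups are called the \emph{piston}, the \emph{first chamber} and the \emph{second chamber}.
\item These blocks use $9N+J+5<n$ constraints. The remaining ones are $1\ge0$; their common product is denoted by $w_0$.
\end{itemize}
The primal and dual problems are strictly feasible, and the starting point is the central point with $\mu^0=2/N$. All iterates are dual feasible and copies of a constraint keep equal values. The solver will be exact on the parabola, so that this block also stays primal feasible.

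The idea is the following. The parabola forces every method to take steps of large total length, and the solver uses the errors that these steps permit to displace a chamber. A displacement $F$ is corrected by Newton's method at a rate of order $F$, but it also moves the piston at a rate of order $\sqrt NF^2$. For $p=\infty$ and $F\gg1/(\varepsilon\sqrt N)$, the error permitted by the piston alone exceeds the correction. With two cylinders taking turns, this state can be maintained for ever.

Write
\[u_j=\Delta s_j/s_j,\qquad M=\M_\infty(\Delta^*),\qquad\ell=\alpha M,\]
and call $\ell$ the \emph{length} of the step. All directions used below satisfy $\M_\infty(\Delta-\Delta^*)\le M/2$.

\begin{lemma}\label{lem_step}
Every step of a $\gamma$-method along such a direction satisfies, for all $j$,
\[w_j\asymp w_j'\asymp\nu,\qquad x_j'\asymp x_j,\qquad s_j'\asymp s_j,\qquad\alpha|\nu/w_j-1|\le2\ell\lesssim1.\]
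\end{lemma}
\begin{proof}
The range of $\sigma$ and \eqref{nbhd} give $w_j\asymp\nu$. The third block of \eqref{newton} states that
\begin{equation}\label{third}
\Delta x_j/x_j+u_j=\nu/w_j-1,
\end{equation}
and the same identity for $\Delta^*$ gives $|\nu/w_j-1|\le2M$. The numbers $\alpha\Delta x_j/x_j$ and $\alpha u_j$ exceed $-1$ and have a bounded sum, so both are bounded. Hence $\ell\le2\alpha\M_\infty(\Delta)\lesssim1$, $x_j'\lesssim x_j$ and $s_j'\lesssim s_j$. Finally, $w_0'=(1-\alpha)w_0+\alpha\nu\asymp\nu$, so that $w_j'\asymp\nu$ by \eqref{nbhd}. This gives the lower bounds on $x_j'$ and $s_j'$.
\end{proof}

\subsection{The parabola}
Let $K$ be the first iteration at which $y_1<q_J$, with $K=\infty$ if there is none.

\begin{lemma}\label{lem_parabola}
For $k<K$ one has $\mu^k\gtrsim q_J^2/N$ and $b^T(y^{\rm opt}-y^k)\ge2q_J^2$. If $K$ is finite, then $\sum_{k<K}\ell_k\gtrsim\sqrt n\log(1/\tau)$.
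\end{lemma}
\begin{proof}
Let $\bar w$ be the product of a constraint $y_1\ge0$, and index the other constraints of the block by $i$. The primal equations are
\begin{equation}\label{primal}
\sum_ix_i=1,\qquad N\bar w/y_1=2\sum_iq_ix_i.
\end{equation}
They imply that $y_1\ge1$ at the starting point and that $N\bar w\ge2q_J^2$ for $k<K$. For these $k$, also $y_2\ge2q_Jy_1-q_J^2\ge q_J^2$, whereas the point $(0,-q_J^2)$ is feasible. This proves the first two claims.

Consider now an iterate with $q_J\le y_1\le1$. With $r_i=q_i/y_1$ and $\eta=y_2/y_1^2-1$, the slacks are $s_i=y_1^2\big(\eta+(r_i-1)^2\big)$, and \eqref{primal} gives
\[N\lesssim\sum_i\frac{r_i}{\eta+(r_i-1)^2}.\]
Suppose that $\eta>0$. The numbers $\log r_i$ have spacing $1/\sqrt N$ and $r/(r-1)^2\le1/\log^2r$. For $R\ge1$, the terms with $|\log r_i|>R/\sqrt N$ therefore add up to at most $4N/R$. If $R$ is a large constant, the other terms add up to $\gtrsim N$; there are $\Oh(1)$ of them and each is $\Oh(1/\eta)$. Thus $\eta\le\Oh(1/N)$, which is also true when $\eta\le0$.

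Choose $i$ with $q_{i+1}\le y_1\le q_i$. Then $s_i$ and $s_{i+1}$ are $\Oh(y_1^2/N)$, and
\[\frac{y_1|\Delta y_1|}{\sqrt N}\le2(q_i-q_{i+1})|\Delta y_1|=|\Delta s_i-\Delta s_{i+1}|\le M(s_i+s_{i+1})\lesssim\frac{My_1^2}N.\]
Since $y_1'\asymp y_1$ by Lemma~\ref{lem_step}, the step changes $\log y_1$ by $\Oh(\ell/\sqrt N)$. The last iterate before $K$ with $y_1\ge1$ is followed by one with $y_1\gtrsim1$. Summing from there on gives $\log(1/q_J)\le\Oh(1)+\Oh\big(\sum_{k<K}\ell_k/\sqrt N\big)$.
\end{proof}

\subsection{The cylinders}
In a chamber, whose index is omitted, write the slacks of $L\pm h\ge0$ and the corresponding primal variables as
\[s^\pm=L(1\pm f),\qquad x^\pm=\bar x(1\mp g).\]
The state of the chamber is described by
\[F=\operatorname{artanh}f=\tfrac12\log\frac{s^+}{s^-},\qquad G=\operatorname{artanh}g=\tfrac12\log\frac{x^-}{x^+},\qquad D=F-G=\tfrac12\log\frac{w^+}{w^-},\]
and that of a piston by $\zeta=\operatorname{artanh}z$. The numbers $|f|$ and $|g|$ will always be smaller than $1/4$, so that $\bar x\asymp\nu$. Setting $v=(u^+-u^-)/2$ and using $s^+u^++s^-u^-=2\Delta L$, one finds
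\begin{equation}\label{upm}
u^\pm=\Delta L/L+(\pm1-f)\,v.
\end{equation}
For a given $\Delta z$, choosing $\Delta h$ is thus the same as choosing $v$.

The exact direction can be written explicitly. By \eqref{third}, $x_j+\Delta x_j^*=\nu/s_j-x_ju_j^*$. The primal equation associated with $h$ states that the two values of this expression in a chamber have the form $\pi\pm\beta$. Inserting \eqref{upm} and taking their difference and their sum gives
\begin{equation}\label{drift}
v^*=v^\circ+\frac g{1+fg}\,\frac{\Delta L}L,\qquad v^\circ=-\frac1{\bar x(1+fg)}\Big(\frac{\nu f}{L(1-f^2)}+\beta\Big),
\end{equation}
\[\pi=\frac\nu L-\psi-B\,\Delta L,\qquad\psi=\frac{\nu fg/L+\beta(f+g)}{1+fg},\qquad B=\frac{\bar x(1-g^2)}{L(1+fg)}.\]
The primal equation associated with $z$ states that the new primal values of $1+z\ge0$ and $1-z\ge0$ differ by $2\sqrt N(\pi_2-\pi_1)$. If $w_z^\pm$ are the products of these two constraints, this means
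\begin{equation}\label{piston}
\Big(B_1+B_2+\frac12\sum_\pm\frac{w_z^\pm}{(1\pm z)^2}\Big)\Delta z=\sqrt N(\psi_2-\psi_1)-\nu z\Big(\frac2{L_1L_2}+\frac1{1-z^2}\Big).
\end{equation}
Let $M_z\le M$ be the largest $|u_j^*|$ among the four piston constraints, and let $\ell_z=\alpha M_z$. Notice that $|\Delta z|\le M_z$ in both cylinders.

The solver depends on four constants, chosen in this order: a large $\Lambda$; a number $T$, large in terms of $\Lambda$; and two numbers $\delta_0,\lambda_0$, small in terms of $\Lambda$ and $T$. \emph{The implied constants never depend on these four.} Define
\[\delta=\delta_0\,\varepsilon\,n^{-1/p},\qquad\lambda=\frac{T^2}{\delta^2\sqrt N},\qquad H=\delta\lambda,\qquad\rho=\Lambda\delta.\]
Until Section~\ref{sec_end} it is assumed that $\lambda\le\lambda_0$. Then $\delta$, $\lambda$ and $H$ all exceed $1/\sqrt N$, and
\begin{equation}\label{scales}
\sqrt NH=T^2/\delta,\qquad\sqrt NH^2=T^2\lambda.
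\end{equation}

The solver returns the exact values of $\Delta y_1$, $\Delta y_2$ and of both $\Delta z$. In each chamber it chooses a value of $v$ with
\begin{equation}\label{budget}
|v-v^\circ|\le2\delta M.
\end{equation}
Such a direction is accurate. Indeed, \eqref{drift} gives $|v^*-v^\circ|\le M/\sqrt N\le\delta M$, so that $\M_\infty(\Delta-\Delta^*)\le5\delta M\le M/2$ by \eqref{upm} and \eqref{third}. Consequently
\[\M_p(\Delta-\Delta^*)\le5\delta(2n)^{1/p}M\le\varepsilon\,\M_p(\Delta^*).\]
By Lemma~\ref{lem_step}, the step changes $\zeta$ by $\Oh(\ell_z)$. The next Lemma describes its effect on a chamber. Let $U=\alpha\max(|u^+|,|u^-|)$, so that $U\le2\ell$ and $U\lesssim\alpha|v|+\delta\ell_z$.

\begin{lemma}\label{lem_update}
Suppose that \eqref{budget} holds and that $\alpha|v|\lesssim\delta$. Then there are numbers $a\in[0,1]$ and $\chi\asymp1$ such that
\begin{subequations}
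\begin{align}
F'&=F+(1+\Oh(U))\,\alpha v,\label{updF}\\
G'&=(1-a)G+aF+(\chi+\Oh(U))\,\alpha v+\Oh(\alpha U|D|),\label{updG}\\
|D'|&\le(1-\kappa\alpha)|D|+\Oh\big((\min(\alpha,\ell)+U)\,\alpha|v|\big).\label{updD}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Notice that $U\lesssim\delta$ is small. Since $2(F'-F)=\log(1+\alpha u^+)-\log(1+\alpha u^-)$, the mean value theorem gives \eqref{updF}. Let $\tilde w^\pm=(1-\alpha)w^\pm+\alpha\nu$ and $\chi^\pm=w^\pm/\tilde w^\pm\asymp1$. By \eqref{third}, the new primal values are $(\tilde w^\pm/s^\pm)(1-\alpha\chi^\pm u^\pm)$, so that
\[G'=F-\frac12\log\frac{\tilde w^+}{\tilde w^-}+\frac12\log\frac{1-\alpha\chi^-u^-}{1-\alpha\chi^+u^+}.\]
The derivative of $\log\tilde w$ with respect to $\log w$ is $1-\alpha\nu/\tilde w$. Hence $\frac12\log(\tilde w^+/\tilde w^-)=(1-a)D$ for some $a\le1$ with $a\asymp\alpha$. In particular $\log(\chi^+/\chi^-)=2aD$, so that $|\chi^+-\chi^-|\lesssim\alpha|D|$. The last term of $G'$ equals
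\[(1+\Oh(U))\Big(\chi^+\alpha v+\tfrac12\,\alpha u^-(\chi^+-\chi^-)\Big),\]
which proves \eqref{updG} with $\chi=\chi^+$. Finally, $|\chi-1|=\alpha|w^+-\nu|/\tilde w^+\lesssim\min(\alpha,\ell)$ by Lemma~\ref{lem_step}. Subtracting \eqref{updG} from \eqref{updF} gives \eqref{updD}.
\end{proof}

\subsection{First stage of the solver}
The iterations are initially grouped into \emph{phases}; a phase ends as soon as its stepsizes add up to at least $T$. In each phase one cylinder is \emph{driven} and the other is \emph{resting}, and the roles are exchanged from one phase to the next. The solver sets
\[v=v^\circ+\delta M\quad\text{in the first chamber of the driven cylinder},\qquad v=v^\circ\quad\text{elsewhere}.\]
A step that produces $F\ge H$ in this driven chamber is called an \emph{ignition} and ends the first stage. If iterate $K$ is reached without ignition, the first stage also ends and the solver is exact from then on.

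The following Lemma says that a method must advance slowly in order to avoid ignition, and describes the state after an ignition.

\begin{lemma}\label{lem_wait}
The steps of a phase, an ignition excluded, have total length $\Oh(T\lambda)$. Immediately after an ignition, the values $\hat F,\hat G$ of the driven chamber and the positions of both pistons satisfy
\[H\le\hat F\lesssim\delta,\qquad\hat G\asymp\hat F,\qquad|\zeta|\lesssim\min(1,T\hat F/\delta).\]
Moreover, $|F|+|G|$ is then $\Oh(H/T)$ in the second chamber of the driven cylinder and $\Oh(H)$ in both chambers of the other cylinder.
\end{lemma}
\begin{proof}
It is shown by induction that, before ignition,
\begin{equation}\label{invariant}
|F|\le H,\quad|D|\le H/T\quad\text{in all chambers},\qquad|F|\le H/T\quad\text{in the second chambers},
\end{equation}
and that $|z|\lesssim T\lambda$ in both cylinders. By Lemma~\ref{lem_parabola}, $\beta/\nu\lesssim1/N\le\lambda H$ throughout this stage. At the starting point $D=0$, $z=0$ by symmetry, and $x^+-x^-=2\beta$ gives $|f|\le\beta/\mu^0$. The claim therefore holds initially.

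Consider a step from a point that satisfies it. By \eqref{drift},
\begin{equation}\label{smalldrift}
v^\circ=-(1+\Oh(H))\,\frac\nu{w^+}F+\Oh(\lambda H).
\end{equation}
Thus $\alpha|v|\lesssim\alpha H+\delta\ell\lesssim\delta$ and Lemma~\ref{lem_update} applies. In the driven chamber it gives
\begin{equation}\label{push}
F'-F\ge\delta\ell/2-\Oh(\alpha H).
\end{equation}

\emph{Suppose that the step is not an ignition.} Summing \eqref{push} over the current phase, whose stepsizes add up to at most $T+1$, gives
\begin{equation}\label{phaselength}
\textstyle\sum\ell\le C_1T\lambda.
\end{equation}
In particular $\ell\le1/10$, so that $\alpha\nu/w_j\le6/5$ for all $j$ by Lemma~\ref{lem_step}. By \eqref{updF} and \eqref{smalldrift}, a chamber that is not driven has $F'=(1-a_1)F+\Oh(\alpha\lambda H)$ with $\alpha\lesssim a_1\le3/2$. Hence
\begin{equation}\label{relaxF}
|F'|\le(1-\kappa\alpha)|F|+\Oh(\alpha\lambda H).
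\end{equation}
In the driven chamber the same bound holds for $-F'$, while $F'<H$. This proves the bounds on $F$ in \eqref{invariant}.

The last term of \eqref{updD} is $\Oh(\ell(\alpha H+\delta\ell))$, and by \eqref{phaselength} these terms add up to $\Oh(T^2\lambda H)$ in one phase. Over a complete phase, the factors $1-\kappa\alpha$ have product at most $\exp(-\kappa T)\le1/2$. Therefore $|D'|\lesssim T^2\lambda H$, which is smaller than $H/T$.

Next, $|z'-z|\le\ell$, so that a piston moves by at most $C_1T\lambda$ within a phase. The bound $|z|\le(1+2C_1)T\lambda$ thus follows if a resting phase that starts with $|z|\le(1+C_1)T\lambda$ ends with $|z|\le T\lambda$. To see this, notice that the coefficient of $\Delta z$ in \eqref{piston} is $3+\Oh(T\lambda)$ times an average of products $w_j$, while the last bracket there is $3+\Oh(T\lambda)$. The argument that led to \eqref{relaxF} gives
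\[|z'|\le(1-\kappa\alpha)|z|+\Oh\big(\alpha\sqrt N(|\psi_1|+|\psi_2|)/\nu\big).\]
Once the stepsizes of the resting phase add up to $T/2$, inequality \eqref{relaxF} ensures $|F|\le H/T$ in both chambers. From then on $\sqrt N|\psi_i|/\nu\lesssim\sqrt NH^2/T^2=\lambda$, by \eqref{scales}. The remaining stepsizes add up to at least $T/2-1$, so the phase ends with
\[|z|\le\exp\big(-\kappa(T/2-1)\big)(1+2C_1)T\lambda+\Oh(\lambda)\le T\lambda.\]
This completes the induction.

\emph{Suppose that the step is an ignition.} Then $H\le\hat F\lesssim H+\delta\ell\lesssim\delta$, and \eqref{push} gives $\delta\ell\lesssim\hat F$. The bound on the pistons follows from $|\zeta'|\lesssim T\lambda+\ell$. In the three chambers that are not driven, Lemma~\ref{lem_update} and \eqref{smalldrift} give $|F'|+|G'|\lesssim|F|+|G|+\lambda H$. It remains to compare $\hat G$ with $\hat F$. If $\ell\le\sqrt\lambda$, then \eqref{updD} gives $|\hat F-\hat G|\le H/T+\Oh(\sqrt\lambda\,\hat F)\le\hat F/2$. Otherwise $H\le\sqrt\lambda\,\delta\ell$, and \eqref{updF}--\eqref{updG} give $\hat F\asymp\delta\ell\asymp\hat G$.
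\end{proof}

\subsection{Second and third stages of the solver}
After ignition the solver no longer needs the parabola. The next Lemma shows that one displaced chamber makes the piston move much faster than the Newton correction \eqref{drift}, whatever the value of $\nu$.

\begin{lemma}\label{lem_force}
Suppose that one chamber of a cylinder has values $\hat F,\hat G$ with $H\le\hat F\le2\rho$ and $\hat G\asymp\hat F$, that the other has $|F|+|G|\lesssim\hat F/\Lambda$, and that $|\zeta|\lesssim\min(\Lambda,T\hat F/\delta)$. Then $\Delta z$ is negative if the displaced chamber is the first one and positive if it is the second. Moreover,
\begin{equation}\label{fast}
\delta M_z\ge T(\hat F+\beta/\nu),
\end{equation}
and $|v^\circ|\le\delta M_z$ in every chamber of either cylinder with $|F|\lesssim\hat F$.
\end{lemma}
\begin{proof}
The displaced chamber has $\psi\asymp\hat F(\nu\hat F+\beta)$, and in the other one $|\psi|$ is at most $\Oh(1/\Lambda)$ times this quantity. By \eqref{scales}, the term $\sqrt N(\psi_2-\psi_1)$ in \eqref{piston} therefore has the stated sign and modulus $\gtrsim T^2(\nu\hat F+\beta)/\delta$. Since $|\zeta|\lesssim\Lambda$ and $|z|\le|\zeta|$, there is a constant $C_\Lambda$, depending only on $\gamma$ and $\Lambda$, such that the other term has modulus at most $C_\Lambda T\nu\hat F/\delta$ and the coefficient of $\Delta z$ is at most $C_\Lambda\nu$. As $T$ is large in terms of $\Lambda$, the sign of $\Delta z$ and \eqref{fast} follow. The last claim holds because $|v^\circ|\lesssim|F|+\beta/\nu$ by \eqref{drift}.
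\end{proof}

In the \emph{second stage}, the solver sets $v=\delta M_z$ in the chamber that was ignited and $v=0$ in the other three. This stage lasts until $F\ge\rho$ in that chamber.

In the \emph{third stage}, each cylinder has a selected chamber, with reference value $F_{\rm ref}=\rho$; its other chamber has $F_{\rm ref}=0$. In all four chambers the solver sets
\[v=\delta M_z\operatorname{sign}(F_{\rm ref}-F).\]
The iterations are grouped into \emph{rounds}; a round ends as soon as its values of $\ell_z$ add up to at least $4\Lambda$. At the beginning of each round one cylinder is \emph{reset}: its first chamber is selected if $z\ge0$ and its second chamber otherwise. The cylinders are reset alternately, beginning with the one that was not ignited. The ignited chamber is selected until the first reset of its cylinder.

\begin{lemma}\label{lem_trap}
After an ignition, these choices satisfy \eqref{budget} at every iteration, and $|F|\le2\rho$ in all chambers for ever.
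\end{lemma}
\begin{proof}
The proof is by induction on the iterations. Assume that \eqref{budget} held at all previous steps. It suffices to show that $|F|,|G|\le2\rho$ at the current iterate and that Lemma~\ref{lem_force} gives $|v^\circ|\le\delta M_z$ in all four chambers, since then $|v-v^\circ|\le2\delta M_z\le2\delta M$.

Every previous step after ignition has $\alpha|v|\le\delta\ell_z$ and $U\lesssim\delta\ell_z$. By \eqref{updF}, $F$ is unchanged if $v=0$; otherwise it moves in the direction of $v$ by an amount between $\delta\ell_z/2$ and $2\delta\ell_z\le C_2\delta$. Hence $-\Oh(\delta)\le F\le\rho+\Oh(\delta)$ in all chambers.

To bound $D$, let $E\asymp1$ be the sum of the ratios $w_j/w_0$ over the four piston constraints. By \eqref{third},
\[w_j'=(1-\alpha)w_j+\alpha\nu+\alpha^2w_ju_j(\nu/w_j-1-u_j).\]
Since $u_j(\nu/w_j-1-u_j)\le\Oh(1)-u_j^2/2$ and $w_0'=(1-\alpha)w_0+\alpha\nu$, it follows that
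\[E'\le E+\Oh(\alpha)-\kappa\ell_z^2.\]
On the other hand, \eqref{updD} gives $|D'|\le(1-\kappa\alpha)|D|+\Oh(\alpha\delta+\delta^2\ell_z^2)$. As $\delta$ is small, the quantity $Y=|D|+\delta E$ satisfies $Y'\le(1-\kappa\alpha)Y+\Oh(\alpha\delta)$. It is $\Oh(\delta)$ at ignition, and therefore
\begin{equation}\label{Dsmall}
|D|\lesssim\delta
\end{equation}
in all chambers from then on. In particular $|F|,|G|\le2\rho$.

\emph{Second stage.} Let $\hat F,\hat G$ be the current values in the ignited chamber. By \eqref{updG} and \eqref{Dsmall}, a step replaces $\hat G$ by a convex combination of $\hat G$ and $\hat F$ and adds to it an amount $\asymp\delta\ell_z$, while $\hat F$ also increases by an amount $\asymp\delta\ell_z$. The relation $\hat G\asymp\hat F$ is thus preserved with fixed constants. In the other chambers $F$ is constant and $|D|$ does not increase. The values of $\ell_z$ since ignition add up to at most $2\hat F/\delta\le4\Lambda$, so that $|\zeta|\lesssim\min(\Lambda,T\hat F/\delta)$ for both pistons. Together with Lemma~\ref{lem_wait}, this shows that Lemma~\ref{lem_force} applies and covers all four chambers.

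\emph{Third stage.} Call a cylinder \emph{settled} if $|F-F_{\rm ref}|\le C_2\delta$ in both of its chambers. Each step satisfies
\[|F'-F_{\rm ref}|\le\max\big(|F-F_{\rm ref}|-\delta\ell_z/2,\ C_2\delta\big).\]
Thus a settled cylinder remains settled until its selection changes, and both cylinders are settled at the end of every round. The ignited cylinder is settled when the stage begins. Consequently, at every iterate at least one cylinder is settled. By \eqref{Dsmall}, a settled cylinder has $F,G=\rho+\Oh(\delta)$ in one chamber and $F,G=\Oh(\delta)$ in the other. Lemma~\ref{lem_force} applies to it and covers all four chambers, provided that $|\zeta|\lesssim\Lambda$.

To verify this last bound, fix a cylinder. There is a number $Z\asymp\Lambda$ that bounds both $|\zeta|$ up to its first reset and the variation of $\zeta$ over two consecutive rounds. If $|\zeta|\le Z$ at a reset, then $|\zeta|\le2Z$ up to the next one. Suppose instead that $Z<\zeta\le2Z$ at a reset. Then there was a previous reset, at which $\zeta$ was positive. The first chamber therefore remains selected and the cylinder remains settled. By Lemma~\ref{lem_force}, $\zeta$ does not increase up to the next reset, and it stays positive because it varies by at most $Z$. The case $-2Z\le\zeta<-Z$ is symmetric. Hence $|\zeta|\le2Z$ at all times.
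\end{proof}

\subsection{Proof of the lower bound}
\label{sec_end}
\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Notice first that $\tau n\mu^0\lesssim\tau$, whereas $\beta N=q_J^2/N\ge\tau^{9/10}$. An iterate whose objective error is at least $\beta N$ thus violates \eqref{goal}. By Lemma~\ref{lem_parabola}, this is the case for all $k<K$.

If $\varepsilon=0$ or $\lambda>\lambda_0$, then $\varepsilon^2n^{1-2/p}$ is at most a constant multiple of $\sqrt n$. The solver returns exact directions, and Lemmas~\ref{lem_step} and~\ref{lem_parabola} give $K\gtrsim\sqrt n\log(1/\tau)$. This proves (a) in this case.

Let now $\lambda\le\lambda_0$, which is implied by the hypothesis of (b), and use the solver described above. If an ignition occurs, then $|h|\le1/2$ in all chambers at all later iterates, by Lemma~\ref{lem_trap}. Since $h_1=h_2=-1$, $z=0$ is feasible, the objective error stays above $\beta N$ and \eqref{goal} is never reached. The same conclusion holds if $K=\infty$.

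In the remaining case, the first $K$ steps belong to at most $1+T^{-1}\sum_{k<K}\alpha_k$ phases. Lemmas~\ref{lem_parabola} and~\ref{lem_wait} give $\sqrt n\log(1/\tau)\lesssim\lambda\big(T+\sum_{k<K}\alpha_k\big)$. Since $\lambda T\le1$,
\begin{equation}\label{final}
K\ge\sum_{k<K}\alpha_k\gtrsim\frac{\sqrt n}\lambda\log\frac1\tau.
\end{equation}
Here $\sqrt n/\lambda\ge\sqrt n$ and $\sqrt n/\lambda\asymp(\delta_0/T)^2\varepsilon^2n^{1-2/p}$, which proves (a). If the method enforces \eqref{armijo}, then Lemma~\ref{lem_parabola} gives
\[\sum_{k<K}\alpha_k\le1+100\log(\mu^0/\mu^{K-1})\lesssim\log(1/\tau).\]
This contradicts \eqref{final}, so that the remaining case cannot occur and (b) follows.
\end{proof}

\begin{remark}
The criteria of \cite{zg} also involve the infeasibilities. When infeasible starting points are allowed, a relative test on them does not restore a bound in terms of $n$ and $\tau$. Append a block consisting of one variable with cost $1$ and the equation $\Omega x_{n+1}=0$; start it at $x_{n+1}=\mu^0$, $s_{n+1}=1$ and solve it exactly. The proof above is unaffected. Given $k_0$, Lemma~\ref{lem_step} confines the first $k_0$ iterates $(x,s)$ to a compact subset of the open orthant that does not depend on $\Omega$. Hence $A(\Delta x-\Delta x^*)$ is bounded independently of $\Omega$, while $r_P=b-Ax$ has norm at least $\Omega x_{n+1}$. For any $\eta>0$ and $\Omega$ large enough, these $k_0$ directions also satisfy $\|A\Delta x-r_P\|_2\le\eta\|r_P\|_2$, and the dual infeasibility is zero.

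There is no conflict with \cite[Lemma 1]{zg}, which assumes a fixed bound on $M_x$ and $M_s$. By \eqref{fast}, no such bound can hold after ignition as $\mu$ tends to zero.
\end{remark}

\section{Conclusion}
This paper has determined how the number of IPM iterations depends on the relative accuracy of the directions. A fixed tolerance, independent of the barrier parameter and of the conditioning of the problem, is sufficient for polynomial complexity even when the error is left in the feasibility equations. In the norm that defines $M_x$ and $M_s$, it raises the worst-case factor from $\sqrt n$ to $\sqrt n+\varepsilon^2n$ and it can defeat long-step methods altogether. In the 4-norm, which is as cheap to evaluate, it preserves the short-step bound.

The lower bound concerns the worst solver that satisfies \eqref{accurate}, and its constants are very large. It is not claimed that the Conjugate Gradient method with a given preconditioner produces these errors, and no numerical experiments have been carried out. The bound does not cover pure affine-scaling steps or different primal and dual stepsizes. It also remains open how small $\varepsilon$ must be for long-step methods to converge; in the maximum norm, Theorem~\ref{thm_lower} shows only that $\varepsilon=\Oh(n^{-1/4})$ is necessary.

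\end{document}
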